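# Sharp regularity and regret for bilevel problems with high-dimensional followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process methods for bilevel optimization treat the follower's response as a smooth function of the leader's action. Mauduit, Berthier and Simonetto (2026) base this model on two conditions on the lower-level objective: strong convexity, and Sobolev regularity of order $\nu+d/2+1$, where $d$ is the leader's dimension. Neither condition involves the follower's dimension $m$. We ask what they imply when $m$ is large. For every $m>2\nu-2$, we determine the exact Hölder exponent of an interior response. It has three regimes, it is sharp for Baire-generic objectives, and it equals $(2\nu+2)/(2m+3)$ once $m\ge 2\nu+1$. For large $m$, the responses lie in no RKHS ball with a bounded kernel. No-regret learning is nevertheless possible. For $m\ge2\nu+1$, we find the minimax regret up to logarithms, in both stationary and time-varying problems. Its exponent depends on the product of the two dimensions.

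## 1 Introduction

A leader often controls a few variables while its follower controls many. A tariff with two parameters may determine a household's consumption in each hour of the day, and a single toll may change the traffic on every edge of a network. The leader sees this reaction through noise. How fast it learns depends on how regularly the reaction varies with its own decision.

**Kernel bandits and bilevel Bayesian optimization.** For a reward in the reproducing kernel Hilbert space (RKHS) of a Matérn-$\nu$ kernel on $\mathbb R^d$, the minimax regret is $T^{(\nu+d)/(2\nu+d)}$ up to logarithms (Scarlett et al., 2017; Salgia et al., 2021). Sessa et al. (2020) place an RKHS assumption on the response of an opponent. Mauduit et al. (2026) seek to derive it when the response is
$$\tilde g(x)=\operatorname*{arg\,min}_{y\in\mathcal Y}g(x,y),\qquad x\in\mathcal X\subset\mathbb R^d,\quad \mathcal Y\subset\mathbb R^m .$$
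With $s=\nu+d/2$, their Propositions 3.2 and 3.5 state that strong convexity in $y$ and a bound on $g$ in $H^{s+1}(\mathcal X\times\mathcal Y)$ give a bound on $\tilde g$ in the Matérn space $H^s(\mathcal X)^m$.

**The dimension of the follower.** Their argument evaluates derivatives of $g$ on the graph of $\tilde g$. This graph has codimension $m$, so square integrability on $\mathcal X\times\mathcal Y$ does not control those values. For $m<2\nu-2$, Sobolev embedding makes $g$ twice continuously differentiable, and the implicit function theorem applies with a loss of derivatives. As $m$ passes $2\nu-2$, $2\nu$ and $2\nu+2$, the embedding stops controlling the Hessian, then the gradient, then the values of $g$. Is the response still regular enough to be learned, and at what rate?

**Stability of minimizers.** Classical estimates bound the displacement of a minimizer by uniform or Lipschitz norms of the perturbation (Bonnans and Shapiro, 2000). In bilevel optimization, joint smoothness and strong convexity give a Lipschitz response (Ghadimi and Wang, 2018). Rough responses have been traced to weaker convexity (Wu et al., 2026) and to active constraints (Jiang et al., 2026). A constrained follower can also hide information from the leader (Zhao et al., 2023). Here convexity is strong and no constraint is active. The closest estimate in spirit is that of Delalande and Mérigot (2023), who control the gradients of two convex functions in $L^2$ by the $L^2$ distance between the functions. We need control at one point, the minimizer.

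**Contributions.**

- In Section 2.2, we find the exact Hölder exponent of the response for all $m>2\nu-2$, with and without an upper bound on the follower's curvature.
- In Section 2.3, we find its exact Sobolev exponent for $m>2s+1$, and show that changing the kernel cannot restore an RKHS bound.
- In Section 3, we obtain the minimax dynamic regret for $m\ge2\nu+1$, and for all $m>2\nu-2$ under bounded curvature. The lower bounds allow $T$ free additional queries.

Table 1 compares these rates with those of kernel bandits. To our knowledge, the exponents in its last two rows are new.

*Table 1: Up to logarithms, the minimax regret under a variation budget $V_T$ is $T^{\frac{b+d}{2b+d}}+T^{\frac{2b+d}{3b+d}}V_T^{\frac{b}{3b+d}}$. Our results are in bold.*

| Assumption | Range | Exponent $b$ | Reference |
|---|---|---|---|
| Reward in a Matérn RKHS ball | $\nu>0$ | $\nu$ | Scarlett et al. (2017); Iwazaki and Takeno (2025) |
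| Strongly convex Sobolev follower, bounded curvature | $m>2\nu-2$ | $\frac{2\nu+2}{m+4}$ | **Section 3** |
| Strongly convex Sobolev follower | $m\ge2\nu+1$ | $\frac{2\nu+2}{2m+3}$ | **Section 3** |

## 2 Regularity of the lower-level response

### 2.1 Problem formulation

Let $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R^m$ be compact convex sets with nonempty interiors. Fix $\nu>0$, $s=\nu+d/2$, and a compact convex set $\mathcal Y_0\subset\operatorname{int}\mathcal Y$. Vector norms are Euclidean.

**Assumption 2.1.** The objective $g$ satisfies:

- (A1) **Strong convexity:** $g(x,\cdot)-\frac\mu2\|\cdot\|^2$ is convex for every $x$, where $\mu>0$.
- (A2) **Sobolev bound:** $\|g\|_{H^{s+1}(\mathcal X\times\mathcal Y)}\le M$.
- (A3) **Interior response:** $g(x,\cdot)$ attains its minimum in $\mathcal Y_0$ for every $x$.

Conditions (A1) and (A2) are those of Mauduit et al. Their proof uses the equation $\nabla_yg(x,\tilde g(x))=0$, and (A3) makes the underlying interiority explicit. Since $s+1>d/2$, the map $x\mapsto g(x,\cdot)$ is continuous into $L^2(\mathcal Y)$. We always use the convex representative of each slice on $\operatorname{int}\mathcal Y$.

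Let $\mathcal G$ be the class defined by Assumption 2.1. For a fixed $\Lambda\ge3\mu$, let $\mathcal G_\Lambda\subset\mathcal G$ consist of the objectives for which $\frac\Lambda2\|\cdot\|^2-g(x,\cdot)$ is also convex. To avoid degenerate classes, we assume that $0\in\operatorname{int}\mathcal Y_0$ and that $M$ exceeds the Sobolev norm of $\mu\|y\|^2$. Constants $c,C>0$ may depend on all these fixed data, including $m$.

### 2.2 Hölder regularity

For $m>2\nu-2$, define
$$
\beta=\begin{cases}
\dfrac{2}{m+4-2\nu}, & 2\nu-2<m\le2\nu,\\[2mm]
\dfrac{2\nu+2}{m+2\nu+4}, & 2\nu\le m\le2\nu+1,\\[2mm]
\dfrac{2\nu+2}{2m+3}, & m\ge2\nu+1 .
\end{cases}
$$
The formulas agree at the two thresholds, and $0<\beta<1$. Put $\omega(\varrho)=\varrho\log(e+1/\varrho)$ if $m\in\{2\nu,2\nu+1\}$, and $\omega(\varrho)=\varrho$ otherwise.

**Theorem 2.2 (Exact Hölder exponent).** *Let $m>2\nu-2$.*

1. ***Regularity.*** *For every $g\in\mathcal G$ and distinct $x,x'\in\mathcal X$,*
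$$\|\tilde g(x)-\tilde g(x')\|\le C\,\omega(\|x-x'\|)^\beta .$$
2. ***Sharpness.*** *There is a sequence of $C^\infty$ objectives in $\mathcal G$ whose responses have unbounded $\beta'$-Hölder seminorms for every $\beta'\in(\beta,1]$.*
3. ***Genericity.*** *The objectives in $H^{s+1}$ that satisfy (A1) and have all their minimizers in $\operatorname{int}\mathcal Y$ form a Baire space. For a residual set of them, the response is not $\beta'$-Hölder on any ball, for any $\beta'\in(\beta,1]$.*

Proofs are given in Appendix B. The number $2m+3$ has a geometric meaning. Moving a minimizer by $\ell$ takes a change of order $\ell^2$ in the objective. This change must extend over a length $\ell$ in the direction of motion. In the other $m-1$ directions, a steep valley can confine it to width $\ell^2$. It cannot be narrower, because convexity bounds the slopes. Its squared $L^2$ norm is therefore of order $\ell^4\cdot\ell\cdot\ell^{2(m-1)}=\ell^{2m+3}$.

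Bounded curvature rules out such valleys, but the dependence on $m$ remains.

**Proposition 2.3 (Bounded curvature).** *Let $m>2\nu-2$ and $\bar\beta=\frac{2\nu+2}{m+4}$. The responses of $\mathcal G_\Lambda$ are uniformly $\bar\beta$-Hölder, and this fails for every larger exponent.*

**Remark.** For $\nu=3/2$ and $m=2,3,4$, we get $\beta=2/3,\ 1/2,\ 5/11$. The first case has the kernel and follower dimension of the synthetic experiments of Mauduit et al. The space $H^s(\mathcal X)$ embeds in every Hölder space of order below $\min(\nu,1)$. Hence, whenever $\beta<\nu$, part 2 contradicts their Proposition 3.5. Part 3 then shows that the conclusion of their Proposition 3.2 fails generically, with the Hessian bound read in the sense of distributions. Our results do not concern analyses that assume an RKHS bound on $\tilde g$ directly.

### 2.3 Sobolev regularity and RKHS membership

For large $m$, we can also identify the Sobolev order that replaces $s$.

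**Theorem 2.4 (Exact Sobolev exponent).** *Let $m>2s+1$ and $s^\star=\frac{2s+2}{2m+3}$. For every $g\in\mathcal G$ and $z\in\mathbb R^d$,*
$$\int_{\mathcal X\cap(\mathcal X-z)}\|\tilde g(x+z)-\tilde g(x)\|^{2m+3}\,dx\le C\|z\|^{2s+2}.$$
*The responses of $\mathcal G$ are bounded in $H^{s'}(\mathcal X)^m$ for $s'<s^\star$, and are not for $s'>s^\star$.*

Here $s^\star<1/2$, whereas every Matérn space has order above $d/2$. Other kernels do not help.

**Proposition 2.5 (No common RKHS ball).** *Suppose that $d\ge2$ and $m>2\nu$, or that $d=1$ and $m>2\nu+2$. No ball of an RKHS with a bounded kernel on $\mathcal X$ contains the first coordinates of all responses of $\mathcal G$. For $d\ge2$, the same holds for $\mathcal G_\Lambda$.*

## 3 Bilevel optimization with a rough response

### 3.1 Problem formulation

The leader knows a $1$-Lipschitz reward $f:\mathcal X\times\mathcal Y\to\mathbb R$. At round $t$, it plays $x_t$ and observes $\tilde g_t(x_t)+\xi_t$. The noises are independent with law $\mathcal N(0,\sigma^2I_m)$, for a fixed $\sigma>0$. The objectives $g_1,\dots,g_T$ are chosen in advance and satisfy
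$$\sum_{t<T}\sup_x\|\tilde g_{t+1}(x)-\tilde g_t(x)\|\le V_T\tag{1}$$
for a known $V_T\in[0,T]$. The dynamic regret is
$$R_T=\sum_{t=1}^T\Big(\max_{x}f(x,\tilde g_t(x))-f(x_t,\tilde g_t(x_t))\Big).$$
An *additional query* returns an independent noisy value of the current response at a chosen point, and incurs no regret.

Take $b=\beta$ for the class $\mathcal G$ and $b=\bar\beta$ for $\mathcal G_\Lambda$, and set
$$\varepsilon=\max\Big\{T^{-\frac b{2b+d}},\ (V_T/T)^{\frac b{3b+d}}\Big\},\qquad W=\lceil\varepsilon^{-2-d/b}\rceil\le T .$$

### 3.2 Windowed UCB on a grid

Once the exponent is known, standard tools give an optimal policy. We combine discretization (Kleinberg, 2004), upper confidence bounds (Auer et al., 2002) and restarts (Besbes et al., 2014).

**Algorithm 1.**

1. Choose a net of $\mathcal X$ with radius $\varepsilon^{1/b}/\log(eT)$ and $K\le C\varepsilon^{-d/b}\log^d(eT)$ points. Put $\operatorname{rad}(n)=\sigma\sqrt{2m\log(2mKT^3)/n}$.
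2. Discard all observations every $W$ rounds.
3. If some net point has not been played in the current window, play it.
4. Otherwise, play a net point maximizing $f(x,\bar y_x)+\operatorname{rad}(n_x)$. Here $n_x$ counts the observations at $x$ in this window, and $\bar y_x$ is their mean projected onto $\mathcal Y$.

### 3.3 Dynamic regret analysis

**Theorem 3.1 (Upper bound).** *Let $m>2\nu-2$. For either class, Algorithm 1 achieves $\mathbb E R_T\le CT\varepsilon\log^{d+1}(eT)$ without additional queries.*

**Theorem 3.2 (Lower bound).** *Consider $\mathcal G$ with $m\ge2\nu+1$, or $\mathcal G_\Lambda$ with $m>2\nu-2$. Let $f(x,y)=y_1$. For every policy making at most $T$ additional queries, there are $C^\infty$ objectives in the class that satisfy (1) and give*
$$\mathbb E R_T\ge cT\varepsilon .$$
*For $\mathcal G$ with $m=2\nu+1$, this bound is divided by $\log(eT)$. When $V_T=0$, the objective can be taken constant in time.*

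In particular, for $m\ge2\nu+1$, the stationary minimax regret over $\mathcal G$, for the worst known reward, is
$$\tilde\Theta\Big(T^{\,1-\frac{2\nu+2}{4\nu+4+d(2m+3)}}\Big).$$

**Remark.** Reaching average regret $\varepsilon$ takes $\varepsilon^{-2-d(2m+3)/(2\nu+2)}$ rounds, up to logarithms. Each extra follower variable adds $d/(\nu+1)$ to this exponent. This happens although only one coordinate of the response ever moves in the hard instances.

## 4 Conclusion

Strong convexity and a Sobolev bound make an interior response learnable however large the follower's dimension is. For large $m$, they give a Hölder exponent close to $(\nu+1)/m$ and no RKHS bound. Bounded curvature roughly doubles this exponent.

Two questions remain. First, for the at most three integers with $2\nu-2<m<2\nu+1$, we know the Hölder exponent exactly but have not determined the minimax regret over $\mathcal G$. Our bounds place it between the rates for $b=\bar\beta$ and $b=\beta$. Second, our upper bounds use (A3) to control slopes, so they do not cover minimizers that approach $\partial\mathcal Y$.

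## References

- P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
- O. Besbes, Y. Gur, A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- J. F. Bonnans, A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, 2000.
- A. Delalande, Q. Mérigot. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.
- L. C. Evans, R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.
- S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- S. Iwazaki, S. Takeno. Near-optimal algorithm for non-stationary kernelized bandits. *AISTATS*, 2025.
- X. Jiang, C. He, M. Hong, S. Zhang. On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409, 2026.
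- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
- E. Mauduit, E. Berthier, A. Simonetto. No-regret optimization of time-varying bilevel problems. arXiv:2605.20962, 2026.
- S. Salgia, S. Vakili, Q. Zhao. A domain-shrinking based Bayesian optimization algorithm with order-optimal regret performance. *NeurIPS*, 2021.
- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- M. Schölpple, I. Steinwart. Which spaces can be embedded in reproducing kernel Hilbert spaces? Preprint, 2023.
- P. G. Sessa, I. Bogunovic, M. Kamgarpour, A. Krause. Learning to play sequential games versus unknown opponents. *NeurIPS*, 2020.
- E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
- Y. Wu, X. Gong, J. Hao, M. Liu. Bilevel optimization with lower-level uniform convexity: theory and algorithm. arXiv:2603.00027, 2026.
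- G. Zhao, B. Zhu, J. Jiao, M. I. Jordan. Online learning in Stackelberg games with an omniscient follower. arXiv:2301.11518, 2023.

---

Appendix A builds the objectives used in the lower bounds, and Appendix B proves the results in the order stated. Throughout, $r=s+1$, so that $r-d/2=\nu+1$. We write $y=(y_1,y_\perp)$, and $\|U\|_r$ for the norm in $H^r(\mathcal X\times\mathcal Y)$.

## A Construction of lower-level objectives

### A.1 Two norm estimates

**Lemma A.1.** *Let $U$ be smooth on $\mathcal X\times\mathcal Y$.*

*(a) Suppose that $|\partial^\gamma U|\le C_\gamma\alpha h^{-|\gamma|}$ for all multi-indices $\gamma$, where $h\le C$, and that the support of $U$ has volume at most $v$. Then $\|U\|_r\le C\alpha h^{-r}v^{1/2}$.*

*(b) Suppose that $U$ depends only on $n$ coordinates $w$, and that $|\partial^\gamma U|\le C_\gamma(\delta+\|w-w_0\|)^{1-|\gamma|}$, with $w_0$ bounded and $0<\delta\le1/2$. Put $a=1+n/2-r$. Then $\|U\|_r$ is $O(1)$ if $a>0$, $O(\log(1/\delta))$ if $a=0$, and $O(\delta^a)$ if $a<0$.*

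*Proof.* Part (a) is immediate for integer orders, and follows for other orders by interpolation. For (b), use a smooth dyadic partition into the regions $\delta+\|w-w_0\|\asymp2^i\delta$. By (a), the $i$-th piece has norm at most $C(2^i\delta)^a$. Sum over $i\ge0$ with $2^i\delta\le C$. ∎

### A.2 Three perturbations

A *profile of scale $h$* is a smooth function $\phi$ on $\mathbb R^d$ with $|\phi|\le1$ and $|\partial^\gamma\phi|\le C_\gamma h^{-|\gamma|}$. Let $v$ be the volume of its support in $\mathcal X$. Fix a smooth $\zeta$ on $\mathbb R^m$ with $\zeta(z)=z_1$ for $\|z\|\le2$ and $\zeta(z)=0$ for $\|z\|\ge3$. Below, $\ell>0$ is small and $c_0\in(0,1]$ is a sufficiently small constant.

**The bump.** For $h\le\ell$, let
$$U=-c_0\ell^2\phi(x)\zeta(y/\ell).$$
Then $-I\preceq\nabla^2_{yy}U\preceq I$, and Lemma A.1 gives
$$\|U\|_r\le C\ell^{(m+4)/2}h^{-r}v^{1/2}.\tag{2}$$

**The valley.** For $m\ge2$ and $h\le\ell^2$, let
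$$U=S-c_0\ell^2\phi(x)\,\zeta(y_1/\ell,\ y_\perp/\ell^2),\qquad S=\big(\ell^4+\|y_\perp\|^2+\iota\|x-x_0\|^2\big)^{1/2}.$$
In the *local* version, $\iota=1$ and $\phi$ is supported in $B(x_0,h)$. In the *global* version, $\iota=0$.

The function $S$ is convex. On the support of the second term of $U$, we have $S^2\le11\ell^4$, so
$$\nabla^2_{y_\perp y_\perp}S\succeq\ell^4S^{-3}I\succeq11^{-3/2}\ell^{-2}I .$$
In the variables $(y_1/\ell,y_\perp/\ell^2)$, the Hessian of $\frac12\|y\|^2+S$ is thus at least $11^{-3/2}\ell^2I$ on that support. The Hessian of the second term has norm at most $Cc_0\ell^2$. Hence $U+\frac12\|y\|^2$ is convex in $y$.

The second term is supported on a set of volume at most $Cv\ell^{2m-1}$, so
$$\|U\|_r\le\|S\|_r+C\ell^{(2m+3)/2}h^{-r}v^{1/2}.\tag{3}$$
Apply Lemma A.1(b) to $S$, with $n=d+m-1$ or $n=m-1$. In the local version, $\|S\|_r$ is $O(1)$ for $m>2\nu+1$ and $O(\log(1/\ell))$ for $m=2\nu+1$. In the global version, it is $O(1)$ for $m>2s+1$.

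**Responses of the bump and the valley.** In both cases, $\nabla_yU(x,\tau e_1)=-c_0\ell\phi(x)e_1$ for $|\tau|\le\ell$. For $0<\theta\le\mu$, the first-order condition shows that
$$g=\mu\|y\|^2+\theta U\quad\text{satisfies (A1) and has response}\quad\tilde g(x)=\frac{c_0\theta\ell}{2\mu}\,\phi(x)\,e_1.\tag{4}$$
This objective belongs to $\mathcal G$ when $\ell$ and $\theta\|U\|_r$ are below fixed constants. For the bump, it then belongs to $\mathcal G_\Lambda$, since $\nabla_{yy}^2g\preceq3\mu I$.

**The well.** Fix a smooth $\eta$ on $[0,\infty)$ with $\eta=0$ on $[0,1]$, $\eta''>0$ on $(1,4)$ and $\eta''=0$ on $[4,\infty)$. For $h\le\ell$ and $\phi$ supported in $B(x_0,h)$, let
$$U=\ell\,\eta\big(\|(x-x_0,y)\|/\ell\big)-c_0\ell\,\phi(x)\zeta(y/\ell).$$
The first term is convex. The $y$-Hessian of the second term has norm at most $Cc_0/\ell$, and vanishes unless $2\ell\le\|y\|\le3\ell$ and $\|x-x_0\|\le\ell$. In that region, the argument of $\eta$ lies in $[2,\sqrt{10}]$, so the first term has Hessian at least $(c/\ell)I$. Hence $U$ is convex in $y$. Moreover,
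$$U=-c_0\phi(x)y_1\quad\text{when }\|(x-x_0,y)\|\le\ell,\tag{5}$$
and Lemma A.1, with $n=d+m$ for the first term, gives
$$\|U\|_r\le C\max\{1,\ell^{m/2-\nu}\}\log(1/\ell)+C\ell^{1+m/2}h^{-(\nu+1)}.\tag{6}$$

## B Proofs of the theoretical results

On a compact subset of its open domain, a convex function has its supremum norm and Lipschitz constant bounded by a constant times its $L^1$ norm (Evans and Gariepy, 1992, §6.3). Fix $0<\delta_0<\operatorname{dist}(\mathcal Y_0,\partial\mathcal Y)$. Since $\sup_x\|g(x,\cdot)\|_{L^2}\le CM$, every $g\in\mathcal G$ satisfies
$$g(x,\cdot)\text{ is bounded by }C\text{ and is }C\text{-Lipschitz on }\mathcal Y_0+\bar B(0,\delta_0),\text{ for all }x.\tag{7}$$

We also need a pointwise form of the Gagliardo–Nirenberg inequality, with a weight that does not depend on the test function.

**Lemma B.1.** *Let $g\in\mathcal G$. For $q\in\{\nu+1,s+1\}$ there is a measurable function $D_q(x,x')\ge0$ such that*
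$$D_{\nu+1}\le C,\qquad\int D_{s+1}(x,x+z)^2dx\le C\quad(z\ne0),$$
*and the following holds. For every $\psi\in L^2(\mathcal Y)$, the function $u(x)=\langle g(x,\cdot),\psi\rangle$ satisfies*
$$|u(x)-u(x')|\le C\|x-x'\|\,\|u\|_\infty^{1-1/q}\big(D_q(x,x')\|\psi\|_{L^2}\big)^{1/q}.$$

*Proof.* On a bounded Lipschitz domain, there is a single linear extension operator $E$ that is bounded on every $W^{k,p}$, $1\le p\le\infty$ (Stein, 1970, Chapter VI). It is therefore bounded on $L^\infty$ and, by interpolation, on $H^r$. Apply it to the coefficients of $g$ in an orthonormal basis of $L^2(\mathcal Y)$. This gives $G\in H^r(\mathbb R^d;L^2(\mathcal Y))$, of norm at most $CM$, with $\langle G,\psi\rangle=Eu$.

Let $G=\sum_{j\ge0}G_j$ be its Littlewood–Paley decomposition in $x$. Then $\sum_j4^{jr}\|G_j\|_{L^2}^2\le C$, and the series converges uniformly because $r>d/2$. Define
$$D_q(x,x')=\sup_j\,2^{j(q-1)}\frac{\|G_j(x)-G_j(x')\|_{L^2(\mathcal Y)}}{\|x-x'\|}.$$
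Bernstein's inequality gives $\sup_x\|\nabla G_j(x)\|\le C2^{j(1+d/2-r)}=C2^{-j\nu}$, so $D_{\nu+1}\le C$. Plancherel's identity gives $\|G_j(\cdot+z)-G_j\|_{L^2}\le C2^j\|z\|\|G_j\|_{L^2}$. Bounding the squared supremum by a sum yields the estimate on $D_{s+1}$.

Finally, $\langle G_j,\psi\rangle$ is the $j$-th block of $Eu$, so its gradient is at most $C2^j\|u\|_\infty$. Therefore
$$|u(x)-u(x')|\le C\|x-x'\|\sum_j\min\big\{2^j\|u\|_\infty,\ 2^{-j(q-1)}D_q\|\psi\|_{L^2}\big\}.$$
Since $q>1$, splitting the sum where its two terms cross proves the claim. ∎

### Proof of Theorem 2.2, part 1

Fix $x,x'$, and put $\varrho=\|x-x'\|$ and $\ell=\|\tilde g(x)-\tilde g(x')\|$. We may assume $\ell>0$. Let
$$w=g(x,\cdot)-g(x',\cdot),\qquad p_\tau=(1-\tau)\tilde g(x)+\tau\tilde g(x').$$

**Step 1: Monotonicity along the segment.** By strong convexity, for almost every $\tau\in[0,1]$, the derivative of $g(x,p_\tau)$ is at least $\mu\ell^2\tau$. Likewise, that of $g(x',p_\tau)$ is at most $-\mu\ell^2(1-\tau)$. Hence
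$$w(p_{\tau'})-w(p_\tau)\ge\mu\ell^2(\tau'-\tau),\qquad0\le\tau\le\tau'\le1.\tag{8}$$

**Step 2: The range $m<2\nu$.** Here the usual perturbation argument suffices. Sobolev embedding makes $\nabla_xg$ Hölder of order $\nu-m/2\in(0,1)$. Integrating it from $x'$ to $x$ and using (8) gives $\mu\ell^2\le C\varrho\,\ell^{\nu-m/2}$, which is the claim.

**Step 3: A test measure.** Define a signed measure $\lambda$ by
$$\int F\,d\lambda=\int_0^{1/2}\big(F(p_{\tau+1/2})-F(p_\tau)\big)\,d\tau .$$
By (8), $\int w\,d\lambda\ge\mu\ell^2/4$. The measure $|\lambda|$ has mass one, and gives mass at most $2\delta/\ell$ to any ball of radius $\delta$.

For $\delta\le\delta_0$, let $\lambda_\delta$ be the convolution of $\lambda$ with a standard mollifier of radius $\delta$. Then
$$\|\lambda_\delta\|_{L^2}^2\le\|\lambda_\delta\|_{L^1}\|\lambda_\delta\|_\infty\le C\delta^{-m}\min\{1,\delta/\ell\}.\tag{9}$$
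By (7), $|\langle g(x'',\cdot),\lambda_\delta-\lambda\rangle|\le C\delta$ for every $x''\in\mathcal X$.

**Step 4: Decomposition into scales.** Let $\delta_i=2^{-i}\delta_0$. Let $I\ge0$ be the first index with $\delta_I\le c\ell^2$, for a small $c$. Then $\delta_I\asymp\ell^2$ and $\langle w,\lambda_{\delta_I}\rangle\ge\mu\ell^2/8$.

Write $\lambda_{\delta_I}=\sum_{i=0}^I\psi_i$, with $\psi_0=\lambda_{\delta_0}$ and $\psi_i=\lambda_{\delta_i}-\lambda_{\delta_{i-1}}$. By Step 3 and (7), $\sup_{x''}|\langle g(x'',\cdot),\psi_i\rangle|\le C\delta_i$. Applying Lemma B.1 to each $\psi_i$ and using (9) gives
$$\ell^2\le C\varrho\,D_q^{1/q}\sum_{i=0}^I\delta_i^{\,1-\frac{m+2}{2q}}\min\{1,\delta_i/\ell\}^{\frac1{2q}} .$$

**Step 5: Summation.** If $2q<m+1$, the sum is at most
$$\ell^{-\frac1{2q}}\sum_{i\le I}\delta_i^{\,1-\frac{m+1}{2q}}\le C\ell^{\,2-\frac{2m+3}{2q}}.$$
Thus
$$\ell^{2m+3}\le C\varrho^{2q}D_q(x,x')^2.\tag{10}$$
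With $q=\nu+1$, this proves the claim for $m>2\nu+1$.

If $2\nu\le m\le2\nu+1$, take $q=\nu+1$, so that $m+1\le2q\le m+2$. Every term of the sum is then at most $\ell^{1-(m+2)/(2q)}$. When both inequalities are strict, the terms decay geometrically on both sides of $\delta_i\asymp\ell$. This gives $\ell^{1/\beta}\le C\varrho$.

At the two thresholds, we use $I+1\le C\log(e+1/\ell)$ to get $\ell^{1/\beta}\le C\varrho\log(e+1/\ell)$. This proves the claim if $\ell\ge\varrho$. If $\ell<\varrho$, the claim is immediate. ∎

### Proof of Theorem 2.2, parts 2 and 3

Let $\mathcal C$ be the closed subset of $H^r$ defined by (A1). Let $\mathcal C^\circ\subset\mathcal C$ be the set in part 3.

**Step 1: Topology.** Suppose that $g_n\to g$ in $\mathcal C$ and $x_n\to x$. The slices $g_n(x_n,\cdot)$ converge to $g(x,\cdot)$ in $L^2$. They are locally equi-Lipschitz, so they converge locally uniformly in $\operatorname{int}\mathcal Y$. If $g(x,\cdot)$ has an interior minimizer, these slices eventually have interior minimizers that converge to it. By compactness of $\mathcal X$, the set $\mathcal C^\circ$ is open in $\mathcal C$, and $g\mapsto\tilde g$ is continuous on it for the uniform norm. In particular, $\mathcal C^\circ$ is a Baire space.

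Smooth objectives with convexity modulus strictly above $\mu$ are dense in it. To approximate $g$, enlarge its domain slightly by a dilation about an interior point, mollify, and add a small multiple of $\|y\|^2$.

Fix such an objective $g_0\in\mathcal C^\circ$ and a point $x_0\in\operatorname{int}\mathcal X$. Translate $y$ so that $\tilde g_0(x_0)=0$. With constants now depending on $g_0$,
$$\|\nabla_yg_0(x,y)\|\le C(\|x-x_0\|+\|y\|).\tag{11}$$
We construct smooth objectives $g=g_0+\theta U\in\mathcal C$ and points $x'$ such that, as $\ell\to0$,
$$\|\theta U\|_r\to0,\qquad\|x'-x_0\|=\ell^{1/\beta+o(1)},\qquad\|\tilde g(x')-\tilde g(x_0)\|\ge\ell^{1+o(1)}.\tag{12}$$
Use a profile supported in $B(x_0,h)$ with $\phi(x)=(x-x_0)_1/h$ for $\|x-x_0\|\le h/2$. For both the valley and the well, $\nabla_yU(x_0,0)=0$, so $\tilde g(x_0)=0$. Write $L=\log(1/\ell)$.

**Step 2: The range $m\ge2\nu+1$.** Take the local valley with $h=\ell^{1/\beta}\le\ell^2$ and $\theta=L^{-2}$. By (3), $\|\theta U\|_r\le C/L$. Condition (A1) holds for small $\ell$, because the modulus of $g_0$ exceeds $\mu$.

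Let $x'=x_0+he_1/2$, and let $\bar y$ minimize over $\mathcal Y$ the function
$$F(y)=g_0(x',y)+\theta S(x',y)-c_0\theta\ell y_1/2 .$$
Since $\|\nabla F(0)\|\le C\theta\ell$, strong convexity gives $\|\bar y\|\le C\theta\ell=o(\ell)$. Stationarity in $y_\perp$ and (11) give $\theta\|\bar y_\perp\|/S\le C\theta\ell$. As $S\le2\ell^2+\|\bar y_\perp\|$, we obtain $\|\bar y_\perp\|=O(\ell^3)$.

Thus $g(x',\cdot)=F$ near $\bar y$, and $\tilde g(x')=\bar y$ by convexity. Stationarity in $y_1$ and (11) give $c_0\theta\ell/2\le C(h+\|\bar y\|)$. Hence $\|\bar y\|\ge c\theta\ell$, which proves (12).

**Step 3: The range $2\nu-2<m<2\nu+1$.** Take the well with
$$(h,\theta)=\begin{cases}(\ell,\ \ell^{\nu-m/2}L^{-2}),&m<2\nu,\\(\ell^{(m+2)/(2\nu+2)},\ L^{-2}),&m\ge2\nu.\end{cases}$$
By (6), $\|\theta U\|_r\le C/L$. Put $\varrho=h\ell/(c_0\theta)$ and $x'=x_0+\varrho e_1$. Then $\varrho=\ell^{1/\beta+o(1)}$. Also $\varrho=o(h)$, because $\nu-m/2<1$.

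If $\|\tilde g(x')\|\le\ell/2$, then (5) and stationarity give $\nabla_yg_0(x',\tilde g(x'))=\ell e_1$. By (11), this forces $\|\tilde g(x')\|\ge c\ell$. So (12) holds in every case.

**Step 4: Conclusion.** Taking $g_0=\mu\|y\|^2$ proves part 2. Indeed, by Step 1 and (12), the perturbed objectives eventually lie in $\mathcal G$.

For part 3, fix a ball in $\mathcal X$, an exponent $\beta'\in(\beta,1]$ and an integer $n$. The objectives whose response has $\beta'$-Hölder seminorm at most $n$ on this ball form a closed subset of $\mathcal C^\circ$. By (12) and density, this subset has empty interior. Take the union over rational balls, rational $\beta'$ and all $n$. ∎

### Proof of Proposition 2.3

We use the notation of the proof of Theorem 2.2, part 1. The measure $\lambda$ is an integral of differences of Dirac masses at distance $\ell/2$. Since $\nabla_yg(x'',\cdot)$ is now $\Lambda$-Lipschitz,
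$$|\langle g(x'',\cdot),\lambda_\delta-\lambda\rangle|\le\Lambda\ell\delta,\qquad\|\lambda_\delta\|_{L^2}\le C\ell\delta^{-1-m/2}.$$
Also $|\langle g(x'',\cdot),\lambda_{\delta_0}\rangle|\le C\ell$ by (7). We can therefore stop the decomposition at $\delta_I\asymp\ell$. Lemma B.1 with $q=\nu+1$ gives
$$\ell^2\le C\varrho\,\ell\sum_{i\le I}\delta_i^{\,1-\frac{m+4}{2q}}\le C\varrho\,\ell^{\,2-1/\bar\beta},$$
where we used $m+4>2q$. This is the Hölder bound.

For sharpness, take the bump with $h=\ell^{1/\bar\beta}$ and a profile supported in $B(x_0,h)$ with $\phi(x_0)=1$. By (2), $\|U\|_r\le C$. With a small constant $\theta$, the response (4) changes by $c\ell$ over distance $h$. ∎

### Proof of Theorem 2.4

Since $2(s+1)<m+1$, inequality (10) holds with $q=s+1$. Setting $x'=x+z$ and integrating proves the displayed estimate. By Hölder's inequality, the $L^2$ norm of the increment is at most $C\|z\|^{s^\star}$. The Slobodeckij seminorms of order $s'\in(0,s^\star)$ are therefore uniformly bounded.

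Conversely, take the global valley with $h=\ell^{1/s^\star}\le\ell^2$ and $\phi(x)=\sin(x_1/h)$. By (3), $\|U\|_r\le C$, so (4) belongs to $\mathcal G$ for a small constant $\theta$. For $s^\star<s'<1$, its response has $H^{s'}$ norm at least $c\ell h^{-s'}$, which tends to infinity. Larger orders follow by embedding. ∎

### Proof of Proposition 2.5

We use the classical random-sign obstruction; see Schölpple and Steinwart (2023) for a general treatment. Let $n=\lceil\ell^{-2-\kappa}\rceil$ for a small $\kappa>0$. If $d\ge2$, take the bump with $h=\ell^{1+\kappa}$. If $d=1$, take the global valley with $h=\ell^{2+2\kappa}$; here $m>2s+1$.

In both cases $nh^d\to0$, so $\mathcal X$ contains $n$ disjoint balls $B(z_i,h)$. For any signs $a_i\in\{-1,1\}$, there is a profile supported in these balls with $\phi(z_i)=a_i$. By (2) and (3), respectively, $\|U\|_r^2$ is at most
$$Cn\ell^{m+4}h^{-2\nu-2}\le C\ell^{m-2\nu-O(\kappa)}\qquad\text{or}\qquad C+C\ell^{2m-4\nu-3-O(\kappa)}.$$
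Both are bounded for small $\kappa$. By (4), every sign pattern is thus realized by a response whose first coordinate equals $c\ell a_i$ at $z_i$.

Suppose that these coordinates have norm at most $B$ in the RKHS of a bounded kernel $k$. Averaging over signs gives a pattern with $\|\sum_ia_ik(z_i,\cdot)\|^2\le n\sup_xk(x,x)$. The reproducing property then yields $cn\ell\le CB\sqrt n$. This is impossible, since $n\ell^2\to\infty$. ∎

### Proof of Theorem 3.1

Since $\varepsilon\ge T^{-1/2}$, Theorem 2.2 and Proposition 2.3 show that restricting actions to the net costs at most $C\varepsilon$ per round.

By a Gaussian union bound, the following holds with probability at least $1-1/T$. In every window, at every net point and for every $n\le T$, the mean of the first $n$ noises has norm at most $\operatorname{rad}(n)$. The complementary event contributes $O(1)$ to the expected regret.

Consider a window in which the response has total variation $V$. On the good event, at each of its rounds and for every point already played,
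$$|f(x,\bar y_x)-f(x,\tilde g_t(x))|\le\operatorname{rad}(n_x)+V .$$
After initialization, the loss against the best net point is therefore at most $2\operatorname{rad}(n_{x_t})+2V$. By Cauchy–Schwarz, the regret in the window is at most
$$C\big(W\varepsilon+K+\sqrt{KW\log(eT)}\big)+2WV .$$
There are at most $2T/W$ windows. The bounds $K\le CW\varepsilon^2\log^d(eT)$ and $WV_T\le2T\varepsilon$ complete the proof. ∎

### Proof of Theorem 3.2

We apply the usual hidden-bump argument (Scarlett et al., 2017), repeated over windows as in Besbes et al. (2014), to the objectives of Appendix A.

**Step 1: The instances.** Let $\ell=c_1\varepsilon$ for a small constant $c_1$, and let $h=\ell^{1/b}$. Choose $J\ge ch^{-d}$ disjoint balls of radius $h$ in $\mathcal X$. Let $\phi_i\ge0$ be a profile supported in the $i$-th ball and equal to one at its center.

Use the local valley for $\mathcal G$ and the bump for $\mathcal G_\Lambda$. By (2) and (3), the objective (4) belongs to the class for a small constant $\theta$. For the valley with $m=2\nu+1$, take $\theta=c/\log(1/\ell)$ instead. The responses are $A\phi_ie_1$, where $A=c_0\theta\ell/(2\mu)\le\ell$.

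Form $n=\lfloor T/W\rfloor\ge T/(2W)$ windows of length $W$. In each, draw $i$ uniformly and independently. Keep the last objective in any remaining rounds. If $\varepsilon=T^{-b/(2b+d)}$, there is one window and the objective is constant. Otherwise, the variation is at most $nA\le T\varepsilon^{3+d/b}=V_T$.

**Step 2: One window.** Condition on the history before the window. Consider its first $17W$ observations, including additional queries, or all of them if there are fewer. Let $N_i$ count those made in the $i$-th ball. Let $P_i$ be their law under instance $i$, and $P_0$ their law under the zero response. The chain rule gives
$$\mathrm{KL}(P_0\|P_i)\le\frac{A^2}{2\sigma^2}\,\mathbb E_0N_i,\qquad\text{with }\sum_iN_i\le17W.$$
By the inequalities of Markov, Pinsker and Jensen,
$$\frac1J\sum_iP_i(N_i\ge W/2)\le\frac{34}J+\sqrt{\frac{17WA^2}{4\sigma^2J}}\le\frac14 .$$
The last step holds for small $c_1$, since $J\ge c\,c_1^{-d/b}$ and $WA^2/J\le Cc_1^{2+d/b}$.

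**Step 3: Summation.** At most $T/(16W)\le n/8$ windows contain more than $16W$ additional queries. In expectation, at least $n/2$ windows therefore have at most $17W$ observations, fewer than $W/2$ of which fall in the active ball. In such a window, at least $W/2$ played actions have regret $A$. The expected regret is thus at least $nWA/4\ge TA/8$, and some fixed sequence of objectives attains this bound. ∎
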